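# Learning Shaping Advice for Decentralized Execution: A Characterization by Cover-Free Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teams that learn from sparse rewards are often guided by *shaping advice*, a difference of potentials that depend on all agents' observations and actions. The potential is usually tuned by hand. We ask when it can instead be learned from a class of candidates. Each agent must act on its own observations, helped only by one of $k$ symbols broadcast after each step; $k=1$ means no communication. For finite episodic games and finite classes of potentials and policies, the answer is governed by the size of the largest *$k$-cover-free family* in the class. We give an algorithm that competes with every policy in the class whose action-value function is among the candidates. It needs no structural assumption on the dynamics, and its sample complexity is nearly linear in this size. It is not computationally efficient. For every class of potentials, we prove a worst-case lower bound that is linear in the same quantity, up to a constant change of scale. As a consequence, a centralized critic with $N$ unknown table entries can require $e^{\Omega(N)}$ episodes without communication. Polynomially many episodes suffice if $k\ge2\lceil\sqrt N\rceil$, and do not suffice if $k=o(\sqrt N)$.

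## I. Introduction

Multi-agent reinforcement learning commonly uses *centralized training with decentralized execution* (CTDE) [1]. A critic sees what all agents observe and do during training, while each deployed agent relies on its own observations. When rewards are sparse, a designer can add feedback in the form of a difference of potentials [2], [3].

Xiao, Ramasubramanian and Poovendran [4] combined these ideas in a method called SAM. Their potentials are hand-tuned functions of distances and headings. They left two directions open: learning the advice during training, and determining the sample efficiency of learning with advice.

We study both through one question. The designer supplies a class $\mathcal F$ of candidate potentials and a class $\Pi$ of decentralized policies. Some unknown candidate describes a good policy correctly, for example by being its action-value function. *For which $\mathcal F$ can a team quickly learn to do as well as that policy?* The same question underlies any CTDE actor-critic method, with $\mathcal F$ as the critic class.

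Decentralized execution changes the answer. A centralized controller can follow whichever candidate looks best at the current joint state. Agents with private observations cannot tell which candidate that is. We measure this obstacle by allowing one of $k$ symbols to be broadcast after each step.

Our contributions concern finite episodic games with finite $\mathcal F$ and $\Pi$. Potentials act on known features, some of which may be known values.

- We define the *cover-free number* $w_k(\eta)$ of $\mathcal F$ and give an algorithm, RELAY, that uses $k$ symbols even during training. In cooperative tasks of horizon $H$, it comes within $\varepsilon$ of the best value certified by $\mathcal F$ after
$$\tilde O\big(kH^3\,w_k(\varepsilon/2H)\,\ln(2|\Pi||\mathcal F|^H)/\varepsilon^2\big)$$
episodes. There is no further dependence on the numbers of agents, states or actions. The underlying regret bound also holds against adaptive opponents.
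- For every $\mathcal F$ and $H\ge3$, we show that $w_k(41\varepsilon/H)/8$ episodes are necessary on some task, whenever this cover-free number is at least two. For $k=1$ the bound gains a factor of order $H^2/\varepsilon^2$. This holds even with fully centralized training, and even if $\mathcal F$ contains the exact action-value function of an optimal decentralized policy.
- We locate communication thresholds. For a critic table with $N$ unknown entries, the threshold is of order $\sqrt N$ symbols. For an unknown monotone function of a sufficiently fine score, it is of order $\sqrt{H/\varepsilon}$. For another class, one bit per step reduces the sample complexity exponentially.

Section II reviews related work and Section III fixes the model. Section IV presents and analyzes RELAY. Section V gives lower bounds and examples, and Section VI concludes.

## II. Related Work

Potential-based shaping preserves optimal policies [2] and Nash equilibria [5], [6]. Potentials that depend on actions were introduced in [3]. These results do not bound the time needed to learn. Regret bounds that improve with a given value estimate were obtained in [7], [8], for one agent with a tabular state space. The authors of [9] used a given heuristic to shorten the horizon. Our soundness condition is a team version of the Bellman inequality that makes their heuristics *improvable*.

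Learning with a class of value functions usually requires structure linking the class to the dynamics, such as low Bellman rank [10]. Results for games use completeness or eluder-type conditions [11], [12]. When the class is only assumed to contain the optimal action-value function, particular cases are known. For one agent, a table over $N$ aggregated cells gives regret $\tilde O(\sqrt{H^5NT})$ in $T$ episodes [13], whereas linear classes can require exponentially many samples [14]. We treat all finite classes under decentralized execution, and find that even tables are then exponentially hard.

Cover-free set families come from superimposed coding [15], [16]. We use the polynomial construction of [15], and a counting argument in the style of Dushnik [17]. For large $k$, our definition resembles a one-sided star number [18]. Passing control among hypotheses that are paid by their successors goes back to Holland's bucket brigade [19]. The importance-weighted update and the change of measure in the lower bound follow the approach of [20].

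## III. Background

### A. Stochastic Games

A team of $n$ agents shares a reward. Any remaining agents are treated as one *opponent*. A task without an opponent is *cooperative*.

An episode has $H$ steps and starts from a state $x_1\sim\rho_0$. At step $h$, agent $i$ receives an observation $o_h^i$, which is a function of $x_h$. We write $s_h=(o_h^1,\dots,o_h^n)$. The team chooses $a_h=(a_h^1,\dots,a_h^n)$ while the opponent chooses $b_h$. The reward $r_h$ and next state are drawn from a law that depends on $(h,x_h,a_h,b_h)$. The return is $G=\sum_h r_h$. Histories may be included in states and observations.

A *decentralized policy* has the form $\pi_h(a|s)=\prod_i\pi_h^i(a^i|o^i)$.

### B. Decentralized Execution

In a *$k$-controller*, the agents and a coordinator share a random seed. After step $h$, the coordinator broadcasts one of $k$ symbols. It may use the history through $(s_h,a_h,b_h,r_h)$, but not $s_{h+1}$. Each agent acts using its own observations, earlier symbols, the seed, and private randomness. A $1$-controller uses no communication.

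## IV. Learning Shaping Advice in Multi-Agent RL

This section defines the cover-free number and presents RELAY. At every step, one hypothesis holds control and promises a value. It then passes control to a random successor that promises almost as much. Successors are spread widely over the class, so a broken promise is evidence against many hypotheses at once.

### A. Shaping Advice

The designer supplies a feature set $Z$, a class $\mathcal F$ of potentials $f:Z\to[0,1]$, and feature maps $z_h=\psi_h(s_h,a_h,b_h)$. Where a value is already known, as at a terminal state, $\psi_h$ may return a number $c\in[-1,1]$ instead of an element of $Z$. We set $f(c)=c$ for every $f$.

A *hypothesis* is a tuple $g=(\pi^g,f_1^g,\dots,f_H^g)$ in $\mathcal H=\Pi\times\mathcal F^H$. Define $u_{H+1}^g=0$ and
$$u_h^g(s)=\min_b\ \mathbb E_{a\sim\pi_h^g(\cdot|s)}f_h^g(\psi_h(s,a,b)),\qquad v(g)=\mathbb E_{\rho_0}u_1^g(s_1).$$

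**Definition IV.1.** A hypothesis $g$ is *$\zeta$-sound* if, for every step, state and pair of actions,
$$\mathbb E\big[r_h+u_{h+1}^g(s_{h+1})-f_h^g(z_h)\ \big|\ x_h,a_h,b_h\big]\ge-\zeta. \tag{1}$$
The *certified value* $v^*$ is the largest $v(g)$ among $\zeta$-sound hypotheses.

In a cooperative task, the left side of (1) is the expected reward after adding look-ahead advice [3], [4]. It is zero when the potentials are the action-value functions of $\pi^g$. Hence $v^*$ is at least the value of every policy in $\Pi$ whose action-value functions are represented in $\mathcal F$.

**Definition IV.2.** Let $\eta>0$. Potentials $f_1,\dots,f_w\in\mathcal F$ form a *$(k,\eta)$-cover-free family* if there are distributions $\mu_1,\dots,\mu_w$ on $Z$ such that
$$\mathbb E_{\mu_i}f_i>\mathbb E_{\mu_i}\max_{j\in J}f_j+\eta \tag{2}$$
for every $i$ and every nonempty set $J$ of at most $k$ other indices. The *cover-free number* $w_k(\eta)\ge1$ is the largest size of such a family.

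This number depends only on $\mathcal F$, and is nonincreasing in $k$ and $\eta$. For the rest of this section, fix $\eta\in(0,1]$, a number of episodes $T$, and a failure probability $\beta\in(0,1]$. Put
$$w=w_k(\eta),\quad K=H+1,\quad m=4kwH,\quad L=\ln\frac{2T|\mathcal H|}{\beta},\quad C=20K\sqrt{mL}.$$

### B. Centralized Critic

The critic keeps positive weights $\omega(g)$, with normalization $\nu$. Before each episode it computes sets $\mathcal H=S_H\supseteq\dots\supseteq S_0$, working backward. A hypothesis $g\in S_h$ belongs to $S_{h-1}$ if there is a distribution $\sigma_h(\cdot|g)$ over tuples $J=(J_1,\dots,J_k)\in S_h^k$ satisfying
$$\mathbb E_J\,|\{i:J_i=g'\}|\le m\,\nu(g')\quad\text{for all }g'\in S_h, \tag{3}$$
$$\mathbb E_J\max_i f_h^{J_i}(z)\ge f_h^g(z)-\eta\quad\text{for all }z\in Z. \tag{4}$$
Condition (3) spreads the successors over the class. Condition (4) says that they keep the promise of $g$; it holds automatically at numerical features. Neither condition refers to the dynamics.

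### C. Decentralized Actors

The team draws its first *holder* $g_0$ from $q_0=\nu(\cdot|S_0)$. At step $h$, the agents play $\pi_h^{g_{h-1}}$. They then draw $J\sim\sigma_h(\cdot|g_{h-1})$ using a fresh part of the seed. The coordinator broadcasts the least index $i$ maximizing $f_h^{J_i}(z_h)$, and $g_h=J_i$ becomes the holder.

Let $q_h$ be the law of $g_h$ given $g_{h-1}$ and $z_h$. Given a target $v\in[-1,1]$, the critic computes the temporal-difference errors
$$\delta_0(g)=u_1^g(s_1)-v,\qquad \delta_h(g)=r_h+u_{h+1}^g(s_{h+1})-f_h^g(z_h)+\zeta$$
for all hypotheses. After the episode it updates
$$Y(g)=\lambda\sum_{h=0}^H\frac{q_h(g)}{\nu(g)}\,\delta_h(g),\qquad \omega(g)\leftarrow\frac{\omega(g)}{1-Y(g)}. \tag{5}$$

Episodes are grouped into *blocks*. A block of length $\ell$ starts with $\omega\equiv1$ and uses
$$\lambda=\frac1{8K}\min\Big\{\frac1m,\sqrt{\frac L{m\ell}}\Big\}.$$
After the $t$-th episode of a block, the critic checks whether the returns in that block satisfy
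$$\sum_{\tau\le t}(v-G_\tau)\le tH(\eta+\zeta)+C\sqrt\ell. \tag{6}$$
The targets are $v_j=\max\{-1,\,1-jC/\sqrt T\}$ for $j=0,1,\dots$. Each target is used for blocks of lengths $1,2,4,\dots$ until (6) fails. The next target is then used.

### D. Analysis

We first show that the backward pass discards little weight. We then show that a target at most $v^*$ is unlikely to be abandoned, and deduce the regret bound.

**Assumption IV.3.**

1. The state, action and feature sets, and the classes $\Pi$ and $\mathcal F$, are finite. Rewards lie in $[-1,1]$.
2. The critic knows $\Pi$, $\mathcal F$, $\psi$ and $\zeta\in[0,1]$, and observes $(s_h,a_h,b_h,r_h)$. At least one hypothesis is $\zeta$-sound.
3. The opponent may adapt to the entire past, but does not see the team's current or future random draws.

We use two standard inequalities.

**Lemma IV.4** ([21], [22]). *(i) A nonnegative supermartingale starting at $1$ ever reaches $y>0$ with probability at most $1/y$. (ii) Let $X_1,\dots,X_\ell$ be adapted, with values in an interval of length $c$ and conditional means at most $\kappa$. Then*
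$$\mathbb P\Big(\max_{t\le\ell}\sum_{\tau\le t}(X_\tau-\kappa)\ge y\Big)\le e^{-2y^2/(\ell c^2)}\qquad(y>0).$$

**Lemma IV.5.** *For any positive weights, $\nu(S_h\setminus S_{h-1})\le1/(2H)$ for each $h$. Consequently, $\nu(S_0)\ge1/2$ and $q_h\le m\nu$ for $0\le h\le H$.*

*Proof.* By backward induction we may assume $\nu(S_h)\ge1/2$. The distributions on $S_h^k$ satisfying (3) form a compact convex set. It contains $\nu(\cdot|S_h)^{\otimes k}$, since $m\ge2k$.

Fix $g\in S_h\setminus S_{h-1}$. By the minimax theorem, there is a distribution $\mu_g$ on $Z$ such that every distribution satisfying (3) has
$$\mathbb E_J\mathbb E_{\mu_g}\max_i f_h^{J_i}<\mathbb E_{\mu_g}f_h^g-\eta. \tag{7}$$
Call $J\in S_h^k$ *good for $g$* if $\mathbb E_{\mu_g}\max_i f_h^{J_i}\ge\mathbb E_{\mu_g}f_h^g-\eta$.

Among nonnegative measures on good tuples that obey the linear constraints (3), choose one of largest total mass. Its mass is below $1$, since otherwise its normalization would contradict (7). Let $E_g$ be the set of hypotheses whose constraint is tight. By maximality, every good tuple has an entry in $E_g$. In particular $g\in E_g$, because $(g,\dots,g)$ is good. Summing the tight constraints gives $\nu(E_g)<k/m$.

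For any nonempty $U\subseteq S_h\setminus S_{h-1}$,
$$\sum_{g\in U}\nu(g)\,\nu\{g'\in U:g\in E_{g'}\}=\sum_{g'\in U}\nu(g')\,\nu(E_{g'}\cap U)\le\frac km\,\nu(U).$$
So some $g\in U$ has $\nu\{g'\in U:g\in E_{g'}\}\le k/m$. Select this $g$, and delete from $U$ both that set and $E_g$. Start with $U=S_h\setminus S_{h-1}$ and repeat until $U$ is empty. Each selection deletes mass at most $2k/m$.

Distinct selected hypotheses $g,g'$ satisfy $g'\notin E_g$, whichever was selected first. Hence no tuple of selected hypotheses other than $g$ is good for $g$. The selected potentials $f_h^g$, with the distributions $\mu_g$, therefore satisfy (2). There are at most $w$ selections, so the total mass is at most $2kw/m=1/(2H)$.

Summing over $h$ gives $\nu(S_0)\ge1/2$, and thus $q_0\le2\nu\le m\nu$. For $h\ge1$, the bound $q_h\le m\nu$ follows from (3). ∎

Since $|\delta_h|\le4$, the lemma gives $|Y|\le4\lambda Km\le1/2$. The weights therefore remain positive, and the procedure is well defined.

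**Lemma IV.6.** *Suppose that a block has target $v\le v^*$. Given everything before the block, (6) holds throughout it with probability at least $1-\beta/T$.*

*Proof.* We always have $|v-G|\le K$. If $\ell<mL$, then $K\ell\le C\sqrt\ell$ and there is nothing to prove. Assume $\ell\ge mL$, so that $\lambda=\sqrt{L/(m\ell)}/(8K)$. Expectations below are conditioned on all earlier episodes.

*The sound hypothesis keeps its weight.* Let $g^*$ attain $v^*$. The distribution $q_0$ is fixed before $s_1$ is drawn, and $\mathbb E\,\delta_0(g^*)=v^*-v\ge0$. For $h\ge1$, $q_h$ is fixed before $(r_h,x_{h+1})$ is drawn, and (1) applies. Thus $\mathbb E\,Y(g^*)\ge0$, and $1/\omega(g^*)$ is a nonnegative supermartingale. By Lemma IV.4(i), except with probability $\beta/(2T)$, we have $\omega(g^*)\ge\beta/(2T)$ throughout the block. The total weight then stays at least $e^{-L}$ times its initial value.

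*The average error cannot be very negative.* Put $D=\sum_{h=0}^H\sum_g q_h(g)\delta_h(g)$. Then
$$\sum_g\nu(g)Y(g)=\lambda D,\qquad \sum_g\nu(g)Y(g)^2\le\max_g|Y(g)|\sum_g\nu(g)|Y(g)|\le16\lambda^2K^2m.$$
For $|y|\le1/2$ we have $1/(1-y)\le1+y+2y^2$. An episode therefore raises the logarithm of the total weight by at most $\lambda D+32\lambda^2K^2m$. On the event above, for all $t\le\ell$,
$$\sum_{\tau\le t}D_\tau\ge-\frac L\lambda-32\lambda K^2m\ell=-12K\sqrt{m\ell L}. \tag{8}$$

*The errors telescope.* Given $g_{h-1}$ and $z_h$, the holder $g_h$ has law $q_h$ independently of $(r_h,s_{h+1})$. Likewise, $g_0$ is independent of $s_1$. Hence $\mathbb E D=\mathbb E\sum_h\delta_h(g_h)$, and
$$\sum_{h=0}^H\delta_h(g_h)=G-v+H\zeta+\sum_{h=1}^H\big[u_h^{g_{h-1}}(s_h)-f_h^{g_h}(z_h)\big].$$
Given $g_{h-1}$, the tuple drawn at step $h$ is independent of $z_h$. Condition (4) and the definition of $u_h$ give
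$$\mathbb E f_h^{g_h}(z_h)\ge\mathbb E f_h^{g_{h-1}}(z_h)-\eta\ge\mathbb E\,u_h^{g_{h-1}}(s_h)-\eta.$$
Thus $X=D-G+v$ has mean at most $H(\eta+\zeta)$, and $|X|\le5K$. By Lemma IV.4(ii), except with probability $e^{-L}\le\beta/(2T)$,
$$\sum_{\tau\le t}X_\tau\le tH(\eta+\zeta)+8K\sqrt{\ell L}\quad\text{for all }t\le\ell.$$
Combining this with (8) proves (6). ∎

**Theorem IV.7.** *Under Assumption IV.3, RELAY uses a $k$-controller in every episode, and with probability at least $1-\beta$,*
$$\sum_{t=1}^T(v^*-G_t)\le TH(\eta+\zeta)+1440\ln(eT)\sqrt{k\,w_k(\eta)\,H^3LT}.$$

*Proof.* Let $j_0$ be the first index with $v_{j_0}\le v^*$. There are at most $T$ blocks. By Lemma IV.6, with probability at least $1-\beta$ no later target is used.

Suppose target $j$ is used for $t_j\ge1$ episodes. Its last block has nominal length at most $t_j$, so the square roots of its block lengths sum to at most $4\sqrt{t_j}$. Inequality (6) can fail only in its final episode, and then by at most $K\le C$. These episodes therefore contribute at most
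$$t_jH(\eta+\zeta)+5C\sqrt{t_j}-t_j(v_j-v^*)$$
to the regret. The first terms sum to $TH(\eta+\zeta)$.

Since $v^*-v_{j_0}\le C/\sqrt T$, the remaining terms for $j_0-1$ and $j_0$ total at most $11C\sqrt T$. For $j=j_0-1-i$ with $i\ge1$, we have $v_j-v^*\ge iC/\sqrt T$. Maximizing over $t_j$ bounds the remaining terms for this $j$ by $25C\sqrt T/(4i)$. At most $T$ targets are used, so the total is at most $18C\sqrt T\ln(eT)$. Finally, $C\le80\sqrt{kwH^3L}$. ∎

The guarantee is stated in environment reward. Wrong candidates in $\mathcal F$ affect it only through $w_k$ and $L$.

**Corollary IV.8.** *In a cooperative task satisfying Assumption IV.3, take $\beta=1/T$ and output the controller of a uniformly random episode. Its expected return is at least*
$$v^*-H(\eta+\zeta)-O\Big(\ln(eT)\sqrt{k\,w_k(\eta)H^3L/T}\Big).$$
*For $k=1$, the output can be an ordinary decentralized policy, with no shared seed.*

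*Proof.* The expected return is $\mathbb E\sum_tG_t/T$, and the failure event costs at most $K/T$. For $k=1$, the holders do not depend on the trajectory. Draw them once, and output $(\pi_1^{g_0},\dots,\pi_H^{g_{H-1}})$. ∎

### E. Algorithm

Algorithm 1 collects the steps. Line 3 solves linear programs with up to $|\mathcal H|^k$ variables, so the guarantee concerns samples and not running time.

> **Algorithm 1: RELAY**
>
> 1. Set $j=0$, $\ell=1$ and $\omega\equiv1$.
> 2. For each of $T$ episodes, perform Lines 3–7.
> 3. Compute $S_H,\dots,S_0$ and the distributions $\sigma_h$ from (3) and (4).
> 4. Draw $g_0\sim\nu(\cdot|S_0)$.
> 5. For $h=1,\dots,H$: play $\pi_h^{g_{h-1}}$, draw $J\sim\sigma_h(\cdot|g_{h-1})$, and broadcast the index of $g_h$.
> 6. Update $\omega$ by (5), with target $v_j$.
> 7. If (6) fails, increase $j$ by one and start a block of length $1$. Otherwise, if the block is complete, start a block of length $2\ell$.

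## V. Lower Bounds and Examples

This section turns any cover-free family into a hard cooperative task. It then evaluates the cover-free number for several kinds of advice.

### A. Task Descriptions and Shaping Advice

Let $H\ge3$, $\eta\in(0,1]$ and $w=w_k(\eta)\ge2$. Take a $(k,\eta)$-cover-free family of size $W$, where $W$ is the largest power of two not exceeding $w$. The team has $\log_2W$ agents that observe nothing and have two actions each. One further agent observes the state and has a single action. Index the family as $(f_a,\mu_a)$ by the $W$ joint actions. Let $\Pi$ consist of all deterministic decentralized policies, so that $\ln|\Pi|\le H\ln|\mathcal F|$.

Let $\mu_a'$ be the equal mixture of $\mu_a$ and the numerical feature $1-\mathbb E_{\mu_a}f_a$. For any nonempty set $J$ of at most $k$ joint actions other than $a$,
$$\mathbb E_{\mu_a'}f_a=\tfrac12,\qquad \mathbb E_{\mu_a'}\max_{a'\in J}f_{a'}<\tfrac12-\tfrac\eta2. \tag{9}$$

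An episode has $\lfloor H/3\rfloor\ge H/5$ stages. Leftover steps have reward and feature $0$. Each stage has its own hidden joint action $a^*$, fixed across episodes, and consists of three steps.

1. The reward is $-1/2$ and the feature is $0$.
2. The state contains fresh independent features $z_a\sim\mu_a'$, one for each joint action. The team plays some $a$, whose feature is $z_a$.
3. The state records $a$ and $z_a$. The team plays some $a'$, whose feature is the numerical reward that it receives.

We use two rules for the rewards of Steps 2 and 3.

*Noiseless task, for any $k$.* Step 2 pays $0$, and the next state also records whether $a=a^*$. If $a=a^*$, Step 3 pays $f_a(z_a)$ for $a'=a$, and $0$ otherwise. If $a\ne a^*$, it pays $f_{a'}(z_a)$ for $a'\ne a$, and $0$ otherwise.

*Noisy task, for $k=1$.* Fix $0<\Delta\le\eta/2$. Step 2 pays $\pm1$ with mean $\Delta\mathbf 1[a=a^*]$. Step 3 pays $f_{a'}(z_a)-\Delta\mathbf 1[a'=a]$.

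In both tasks, the feature maps do not depend on the hidden actions. Let $\pi^*$ play $a^*$ throughout each stage. Playing any $a$ at Step 2 and then $a^*$ earns $f_{a^*}(z_a)$ in expectation. By (9), each stage has value $0$ under $\pi^*$. The potential $f_{a^*}$ therefore gives the exact action-value function of $\pi^*$ at all three steps.

### B. Results

**Theorem V.1.** *Let $\mathcal F$ be any finite class, $H\ge3$, $\eta\in(0,1]$ and $w=w_k(\eta)\ge2$. Consider any algorithm that trains for $T$ episodes, possibly with centralized control, and outputs a $k$-controller. There is a cooperative task in which $\mathcal F$ represents the action-value functions of an optimal decentralized policy, and the expected return of the output falls short of that policy's value by at least*

*(a) $H\eta/40$, if $T\le w/8$;*

*(b) $\frac H{80}\min\{2\eta,\sqrt{w/T}\}$, if $k=1$ and $T\ge1$.*

*Proof.* For (a), use the noiseless task and set $\Gamma=\eta/2$. For (b), use the noisy task with $\Gamma=\Delta=\min\{\eta/2,\frac14\sqrt{w/T}\}$.

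Consider one stage of an episode run by a $k$-controller. Condition on all of the controller's randomness and on the history through the symbol sent after Step 1. The action $a$ is then fixed, $z_a$ still has law $\mu_a'$, and $a'$ can take at most $k$ values.

If $a\ne a^*$, (9) bounds the expected reward of Steps 2 and 3 by $1/2-\Gamma$. If $a=a^*$, it is at most $1/2$; for the noisy task this uses $\Delta\le\eta/2$. The stage thus has expected reward at most $-\Gamma\,\mathbb P(a\ne a^*)$. In particular, $\pi^*$ is optimal.

Fix the hidden actions of the other stages. Let $P_a$ be the law of the training data when $a^*=a$. Let $P_0$ be its law when no action is treated as $a^*$ in this stage. Let $N_a$ count the training episodes that play $a$ at its Step 2, so that $\sum_a\mathbb E_0N_a=T$.

In the noiseless task, $P_0$ and $P_a$ can be coupled until $a$ is first played there. Their total variation distance is at most $\mathbb E_0N_a$. Its average over $a$ is at most $T/W\le1/4$.

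In the noisy task, the chain rule gives
$$\mathrm{KL}(P_0\|P_a)=-\tfrac12\ln(1-\Delta^2)\,\mathbb E_0N_a\le\Delta^2\,\mathbb E_0N_a.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\Delta\sqrt{T/(2W)}\le1/4$.

The output's action at Step 2 depends on this stage's hidden action only through the training data. For a uniform hidden action, it is therefore correct with probability at most $1/W+1/4\le3/4$. Draw the hidden actions of all stages independently and uniformly. The expected shortfall is at least $(H/5)(\Gamma/4)$, so some fixed choice attains this bound. ∎

Combining Corollary IV.8 with Theorem V.1 gives the characterization. The notation $\tilde O$ hides logarithmic factors.

**Corollary V.2.** *Let $H\ge3$, $0<\varepsilon\le H/41$ and $w_k(41\varepsilon/H)\ge2$. Consider cooperative tasks satisfying Assumption IV.3 with $\zeta=0$ and $\ln|\Pi|\le\Lambda$, where $\Lambda\ge H\ln|\mathcal F|$. Let $T_k(\varepsilon)$ be the least number of episodes with which some algorithm outputs, on every such task, a $k$-controller of expected return at least $v^*-\varepsilon$. Then*
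$$\frac18\,w_k\Big(\frac{41\varepsilon}H\Big)\ \le\ T_k(\varepsilon)\ \le\ \tilde O\Big(\frac{kH^3\Lambda}{\varepsilon^2}\,w_k\Big(\frac\varepsilon{2H}\Big)\Big),$$
*and*
$$T_1(\varepsilon)\ge\frac{H^2}{6400\,\varepsilon^2}\,w_1\Big(\frac{41\varepsilon}H\Big).$$
*The same bounds hold if $\mathcal F$ is required to represent the exact action-value functions of an optimal decentralized policy in $\Pi$.*

### C. Classes of Advice

Table I lists the bounds proved below. The potentials of [4] that depend only on the state are monotone functions of a sum of distances. The monotone classes in the table leave that function to be learned.

| Class of potentials | Lower bound | Upper bound |
|---|---|---|
| Table with $N$ entries | $w_k(\frac14)\ge(\sqrt N/2)^{\sqrt N/(4k)}$ and $w_1(\frac14)\ge e^{\lfloor N/2\rfloor/8}$ | $w_k\le2N$ if $k\ge2\lceil\sqrt N\rceil$ |
| Monotone in a score with at least $N$ values, range $\{0,\frac1N,\dots,1\}$ | $w_k(\frac1{4N})\ge(\sqrt N/2)^{\sqrt N/(4k)}$ | $w_k\le2N$ if $k\ge2\lceil\sqrt N\rceil$ |
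| Monotone in a $B$-bit score, range $\{0,\frac12,1\}$ | $w_1(\frac15)\ge2^{B-1}$ | $w_2\le2$ |
| Sum of $n$ terms, each depending on one binary feature | $w_k(\frac14)\ge e^{n/8}$ for all $k$ | – |
| Fixed potential, set to zero at up to $d$ unknown features | – | $w_1(\eta)\le d!\lceil1/\eta\rceil^d$ |

*Table I. Cover-free numbers, for $N\ge4$. A bound with no scale holds for all $\eta>0$.*

**Proposition V.3.** *The bounds in Table I hold.*

*Proof.* *Upper bounds for tables and monotone classes.* Write $f=\max_{e\le N}f^{(e)}$. For a table, take $f^{(e)}(z)=f(e)\mathbf 1[z=e]$. For a monotone potential, take $f^{(e)}(z)=(e/N)\mathbf 1[f(z)\ge e/N]$. For each $e$, the components of different potentials are totally ordered pointwise.

Let $p=\lceil\sqrt N\rceil$, and consider a family with at least $N+p$ members. For each $e$, choose a *leader* with the largest $e$-th component. Choose $p$ members that are not leaders, and assign each $e$ to one of them whose $e$-th component is largest among these $p$. One of them, $f$, is assigned at most $N/p\le p$ components.

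The leaders of those components and the other $p-1$ chosen members have a maximum that dominates $f$ pointwise. This violates (2) when $k\ge2p$, so $w_k<N+p\le2N$. For the range $\{0,\frac12,1\}$, two leaders dominate any third member, so $w_2\le2$.

*Lower bounds from polynomials.* By Bertrand's postulate, choose a prime $p\in[\sqrt N/2,\sqrt N]$. Identify $p^2$ table entries with $\mathbb F_p^2$. As in [15], take the indicators of the graphs of all polynomials of degree at most $\lfloor p/(2k)\rfloor$, each with the uniform distribution on its graph. There are at least $p^{p/(2k)}$ graphs. Two of them share at most $p/(2k)$ points, so any $k$ others cover at most half of a given graph. This proves the first bound for tables.

For a set $E\subseteq\{1,\dots,N\}$, the function $z\mapsto(z-1+\mathbf 1[z\in E])/N$ is nondecreasing. Extend it by $1$ to larger scores. This embeds the same family in the monotone class and divides its margin by $N$.

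*Lower bounds from binary codes.* A Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of $\{0,1\}^n$. Greedy selection therefore gives at least $e^{n/8}$ words at pairwise distance greater than $n/4$.

For sums, use $f_c(z)=\frac1n\sum_i\mathbf 1[z_i=c_i]$, with $\mu_c$ concentrated on the word $c$. For tables with $k=1$, take words of length $\lfloor N/2\rfloor$. Use the indicator of the set $\{(i,c_i)\}_i$, with the uniform distribution on that set.

*Three values.* Let $M=2^{B-1}$ and let the scores be $1,\dots,2M$. For $1\le\tau\le M$, put
$$f_\tau(z)=\tfrac12\mathbf 1[z\ge\tau]+\tfrac12\mathbf 1[z\ge2M+1-\tau],$$
and let $\mu_\tau$ be uniform on $\{\tau,2M+1-\tau\}$. Under $\mu_\tau$, the mean of $f_\tau$ is $3/4$ and the mean of every other member is $1/2$.

*Unknown zeros.* Pad each member's set of altered features to size $d$ with private dummy elements, and let $p=\lceil1/\eta\rceil$. The sunflower lemma [23] states that more than $d!\,p^d$ distinct $d$-element sets include $p+1$ whose pairwise intersections all coincide. Fix one of these, with potential $f_i$ and distribution $\mu_i$.

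Outside the common intersection, the other $p$ sets are disjoint. One of these disjoint parts has $\mu_i$-mass at most $\eta$. The corresponding potential is at least $f_i$ everywhere off that part, which violates (2). ∎

Rounding a $0$-sound hypothesis's potentials on $Z$ down to multiples of $\zeta$ makes it $\zeta$-sound, and lowers its value by at most $\zeta$. Thus Corollary IV.8 applies to real-valued tables and monotone classes, with $\eta=\zeta=1/\lceil6H/\varepsilon\rceil$. After rounding, $\ln|\mathcal F|$ is at most $N\ln(1+1/\zeta)$ for tables, and at most $(B+1)/\zeta$ for $B$-bit scores.

We obtain the following consequences for cooperative tasks with $H\ge3$ and $\varepsilon\le H/205$. Polynomial bounds include polynomial dependence on $H$, $1/\varepsilon$ and $\ln|\Pi|$, and lower bounds are worst-case.

- **Tables.** Without communication, $e^{\Omega(N)}$ episodes are necessary. Polynomially many in $N$ suffice with $2\lceil\sqrt N\rceil$ symbols, and do not suffice with $o(\sqrt N)$. The threshold is about half the bits needed to name an entry.
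- **Monotone functions of a $B$-bit score.** With $O(\sqrt{H/\varepsilon})$ symbols, the sample complexity is polynomial in $B$. If $2^B\ge H/\varepsilon$ and $k=o(\sqrt{H/\varepsilon})$, it is superpolynomial in $H/\varepsilon$.
- **One bit.** For three-valued monotone potentials, one bit per step reduces the sample complexity from $\Omega(2^B)$ to a polynomial in $B$.
- **Unforeseen dead ends.** A fixed heuristic with a constant number of unknown zeros can be corrected without communication, using a number of episodes polynomial in $\ln|Z|$.

## VI. Conclusion

This paper characterized when shaping advice can be learned under decentralized execution, for finite episodic games and finite classes. The cover-free number determines the worst-case sample complexity up to a constant change of scale and factors polynomial in $k$, $H$, $1/\varepsilon$ and the logarithms of the class sizes. Representing the correct centralized critic does not by itself make decentralized learning efficient, and a small broadcast can reduce the cost exponentially.

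Three questions remain. The first is whether RELAY can be made computationally efficient for structured classes. The second is whether the factor $k$ in the upper bound is needed. The third concerns competitive tasks. There, our guarantee covers the returns earned during learning, and we have not determined when a fixed controller that is safe against every opponent can be extracted.
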